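# Separated Coded Caching: The Exact Trade-off for Linear Caches, and a Discoordinated Scheme for More Files than Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Tootooni call a coded caching scheme *separated* if the caches of different users depend on disjoint parts of the files. We determine the optimal zero-error, worst-case memory-rate trade-off of separated schemes with linear caches, for any number $N$ of files and $K$ of users. The broadcast need not be linear. For $N\le K$ the optimum is the curve of Gómez-Vilardebó. For $N>K$ it is attained by a new scheme, which improves on uncoded placement precisely when $N<3K/2$.

We then drop linearity when $N\le K$. Nonlinear separated caches can lower the rate by at most $2N/(25K)$ of a file, and cannot lower it at all when the memory is at least $N/(2K)$. Finally, for separated linear caches with $N=K=3$, we prove an inequality conjectured by Friedman and Tootooni and show that it is sharp.

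## 1. Introduction

In the coded caching problem of Maddah-Ali and Niesen [MN], a server holds $N$ files, and each of $K$ users stores $M$ files' worth of data. Each user then names a file. The server must satisfy all of them with one broadcast, whose size is $R$ files.

Friedman and Tootooni [FT] studied the case $N=K=3$ by means of *coordinated* subspaces, i.e., subspaces that are all spanned by subsets of one basis. They proved $6M+5R\ge 11$, first for separated linear schemes and then for all linear schemes, and they conjectured a sharper inequality in the separated case. In this article we ask how far the bounds and constructions for separated schemes can be pushed. For linear caches we give a complete answer, for all $N$ and $K$.

### 1.1. Rough Description of the Main Results

Let $n=\min(N,K)$. Our main theorem says that the optimal trade-off for separated linear caches is the lower convex envelope of $(M_0,R_0)=(0,n)$ and the points

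$$
(M_q,R_q)=\left(\frac{N-n}{K}+\frac{n}{Kq},\ \ n-\frac{n(n+1)}{K(q+1)}\right),\qquad q=1,\dots,n. \tag{1.1}
$$

For $N\le K$ these points are due to Gómez-Vilardebó [GV], and our contribution is the lower bound. For $N>K$ and $q\ge2$ the points also appear to be new. Whenever $K<N<3K/2$, the point with $q=2$ lies below the best rate of uncoded placement, by

$$\frac{(K+1)(3K-2N)}{12N}.$$

For example, with four files and three users it is $(5/6,\,5/3)$, where uncoded placement needs rate $7/4$.

The new caches are not coordinated, and we prove that this is necessary. When $3N\ge4K-1$, coordinated separated caches never improve on uncoded placement.

For $N\le K$ we also bound separated schemes that are not linear at all. The bound is exact for $M\ge N/(2K)$, and is within $0.08$ of a file everywhere.

### 1.2. Historical Context

For $N=K=3$, Tian [T1] found the bounds and the rank argument on which [FT] builds. Cao and Xu [CX] determined the trade-off of all linear schemes in this case. Their point $(3/5,3/2)$ violates the inequality $4M+3R\ge7$ conjectured in [FT].

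The closest earlier work is that of Tuninetti [Tu], where separated caches are called *row-wise placements*. Without assuming linearity, she determines the separated trade-off in three cases:

1. $2\le N\le K$ and $KM\le N/(N-1)$;
2. $KM=N$;
3. $N=K=3$, where $4M+3R\ge7$ does hold, so that separation entails a loss.

She leaves the range $N/(N-1)<KM<N$ open in general. At $M=1/2$ with $N=K$ even, her lower bound is $(N-2)/24$ below the achievable rate. Theorem 2.4 closes this gap, and Theorem 2.2 settles the whole range for linear caches.

For $N>K$, the scheme of [MN] is optimal among uncoded placements [WTP, YMA]. The scheme of [GV] also makes sense for $N>K$; its rate is recorded in [Tu, (6)]. Its caches are coordinated, and it improves on [MN] only when $3N<4K-1$. Corollary 2.3 shows that we improve on both schemes throughout $K<N<3K/2$.

Our methods owe much to the theory of exact-repair regenerating codes.

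- The iterated intersections of Subsection 3.1 were used by Prakash and Krishnan [PK] to bound linear regenerating codes. Our inequality (5.4) has the form of their bound for $n+1$ nodes, although we have only $n$ caches. Averaging over users and files supplies the missing node.
- The resampling in Subsection 3.2 is the copy construction of Zhang and Yeung [ZY], applied repeatedly. Tian [T2] has recently solved the exact-repair problem for $k=d$. We do not use that result and have not compared the proofs, so we claim no priority for Lemma 3.1 itself.
- The cache in Subsection 4.2 is modelled on the parity checks of the determinant codes of Elyasi and Mohajer [EM].

All the proofs below are self-contained.

### 1.3. Organization of this Article

Section 2 fixes notation and states the theorems. Section 3 develops two tools that do not involve caching. Section 4 constructs the scheme, and Section 5 proves the matching lower bound. Section 6 treats discoordination and the case $N=K=3$. Section 7 removes the assumption of linearity, and Section 8 lists what remains open.

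## 2. Notation, Conventions, and Main Results

### 2.1. Separated Schemes

We write $[n]=\{1,\dots,n\}$. We fix a finite field $\mathbb F$ and take entropies to the base $|\mathbb F|$. Thus a uniformly distributed element of a vector space has entropy equal to the dimension.

**Definition 2.1.** A *scheme achieving $(M,R)$* consists of the following:

1. independent *files* $W_1,\dots,W_N$, each uniform on $\mathbb F^F$;
2. *caches* $Z_1,\dots,Z_K$, which are functions of the files, with $H(Z_j)\le MF$;
3. for each demand $\mathbf d\in[N]^K$, a *broadcast* $X_{\mathbf d}$, which is a function of the files, such that $H(X_{\mathbf d})\le RF$ and $(Z_j,X_{\mathbf d})$ determines $W_{d_j}$ for every $j$.

The scheme is *separated* if each file is cut into *subfiles*, $W_i=(W_{i1},\dots,W_{iK})$, of any lengths adding up to $F$, and $Z_j$ is a function of $(W_{1j},\dots,W_{Nj})$.

A separated scheme has *linear caches* if $Z_j=\sum_i C_{ij}W_{ij}$ for linear maps $C_{ij}$. Such a cache is *coordinated* if the subspaces $\operatorname{im}C_{1j},\dots,\operatorname{im}C_{Nj}$ are coordinated.

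The separated schemes of [FT] are the case where $N=K=3$ and the subfiles have equal length. We always write $n=\min(N,K)$. With the points (1.1) and $(M_0,R_0)=(0,n)$, we set

$$
\rho(M)=\min\Bigl\{\sum_{q=0}^n\lambda_qR_q\ \Bigm|\ \lambda_q\ge0,\ \ \sum_q\lambda_q=1,\ \ \sum_q\lambda_qM_q\le M\Bigr\}.
$$

### 2.2. The Main Theorems

**Theorem 2.2.** *Let $N,K\ge1$.*

1. *Each point $(M_q,R_q)$ is achieved by a separated scheme whose caches and broadcasts are linear.*
2. *Any separated scheme with linear caches, and arbitrary broadcasts, has $R\ge\rho(M)$.*

Concatenating schemes preserves separation and linearity. Hence the closure of the set of pairs achieved by separated schemes with linear caches is $\{(M,R)\mid R\ge\rho(M)\}$.

For $N>K$ and $s\in[K]$, let

$$
\gamma_s=(K+1)\,\frac{s}{s+1}\,\frac{\binom Ks}{\binom Ns},\qquad \gamma=\max_s\gamma_s .
$$

For $M\le N/K$, the rate of [MN] is $K-\gamma_1M$. The points of [GV] lie on the lines $R=K-\gamma_sM$.

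**Corollary 2.3.** *Let $N>K$, and consider separated schemes with linear caches.*

1. *Some such scheme has $R<K-\gamma_1M$ if and only if $N<3K/2$.*
2. *If all the caches are coordinated, then $R\ge K-\gamma M$. Moreover $\gamma=\gamma_1$ when $3N\ge4K-1$.*
3. *If $N<3K/2$, then $R_q<K-\gamma M_q$ for some $q$.*

**Theorem 2.4.** *Let $N\le K$. Every separated scheme, linear or not, satisfies*

$$R\ge\rho(M)-\frac{2N}{25K}.$$

*If $M\ge N/(2K)$, then it satisfies $R\ge\rho(M)$.*

For the last theorem let $N=K=3$. Friedman and Tootooni show that each cache of a symmetric separated linear scheme is a direct sum of pieces of four types. Below, the letters $a,b,c$ denote symbols of $W_{1j},W_{2j},W_{3j}$ respectively. Different pieces use independent symbols.

| type | contents | number of copies |
|---|---|---|
| individual | $a,\ b,\ c$ | $r_1F$ |
| Tian | $a+b,\ b+c$ | $r_2F$ |
| two-way | $a+b,\ a'+c,\ b'+c'$ | $r_3F/2$ |
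| triple | $a+b+c$ | $r_4F$ |

The remaining $r_5F$ symbols of each subfile are unused. Thus $r_1+\dots+r_5=1/3$, and we take $M=3r_1+2r_2+\frac32r_3+r_4$.

**Theorem 2.5.** *For these caches, any choice of broadcasts satisfies*

$$
2R+3M\ge5-\tfrac12r_3+3r_5. \tag{2.1}
$$

*If $r_2F$ is even, then linear broadcasts attain equality.*

Inequality (2.1) is conjectured in [FT, Section 12], where it is proved for linear broadcasts with $\frac32r_3$ in place of $\frac12r_3$. The case $r_2=1/3$ shows that the optimal rate of the pure Tian scheme is $3/2$, which answers another question raised there.

## 3. Iterated Intersections and Resampling

This section contains the two general devices behind our lower bounds.

### 3.1. Iterated Intersections

Given a sequence $U_1,\dots,U_n$ of subspaces of a finite-dimensional vector space, set

$$
U_k^0=U_k,\qquad U_k^{t+1}=U_k^t\cap(U_1^t+\dots+U_{k-1}^t).
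$$

By the dimension formula and induction on $j$,

$$
\dim(U_1^t+\dots+U_j^t)=\sum_{k=1}^j\bigl(\dim U_k^t-\dim U_k^{t+1}\bigr). \tag{3.1}
$$

### 3.2. The Resampling Lemma

For a sequence $Y=(Y_1,\dots,Y_n)$ we write $Y_{>k}=(Y_{k+1},\dots,Y_n)$.

**Lemma 3.1.** *Let $Y_1,\dots,Y_n,G_0$ be random variables with finite ranges. On an extension of the probability space there are random variables $G_1,G_2,\dots$ such that the following hold for all $t\ge0$.*

1. *$G_{t+1}$ determines $G_t$.*
2. *If $P$ is a function of $(G_t,Y_k)$, then $H(P\mid G_{t+1})\le H(P\mid G_t,Y_{>k})$.*
3. *$H(Y\mid G_t)\ge(t+1)H(Y\mid G_0)-t\sum_kH(Y_k\mid G_0)$.*

*Proof.* Suppose that $G_t$ has been constructed. Conditionally on all the variables defined so far, draw $T_1,\dots,T_n$ independently, with $T_k$ following the conditional law of $Y_{>k}$ given $(G_t,Y_k)$. Set $G_{t+1}=(G_t,T_1,\dots,T_n)$. Then (1) holds.

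The triples $(G_t,Y_k,T_k)$ and $(G_t,Y_k,Y_{>k})$ have the same law. Hence $H(P\mid G_t,T_k)=H(P\mid G_t,Y_{>k})$, which gives (2).

Let $a_t=\sum_kH(Y_k\mid G_t)$ and $b_t=H(Y\mid G_t)$. Applying (2) to $P=Y_k$ and summing over $k$ gives $a_{t+1}\le b_t$. By the conditional independence of the $T_k$,

$$
\begin{aligned}
b_t-b_{t+1}&=H(T_1,\dots,T_n\mid G_t)-\sum_kH(T_k\mid G_t,Y_k)\\
&\le\sum_kI(Y_k;T_k\mid G_t)=\sum_kI(Y_k;Y_{>k}\mid G_t)=a_t-b_t .
\end{aligned}
$$

Therefore $a_{t+1}-b_{t+1}\le b_t-b_{t+1}\le a_t-b_t$. So each step decreases $b_t$ by at most $a_0-b_0$, and this is (3). ∎

## 4. A New Coded Caching Scheme

In this section we prove Theorem 2.2(1). We first show that certain sums in the caches permit a short broadcast. We then show that these sums can be stored in less space than one would expect.

### 4.1. The Broadcast

The following lemma is essentially the delivery of [GV]. We prove it in a form valid over every field.

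**Lemma 4.1.** *Consider separated linear caches, an integer $q\ge1$, and a demand $\mathbf d$ whose set of requested files, $D$, has size $e$. Suppose that:*

1. *for each $i\in D$ and $j\in[K]$ there are linearly independent linear forms $w^j_{i,S}$ in $W_{ij}$, indexed by the $q$-sets $S$ with $i\in S\subset D$; and*
2. *$Z_j$ determines $z^j_S=\sum_{i\in S}w^j_{i,S}$ for every $q$-set $S\subset D$.*

*Then $\mathbf d$ can be served by a linear broadcast of length $eF-q\binom{e+1}{q+1}$.*

*Proof.* Complete the forms $w^j_{i,S}$ to a system of coordinates on each $W_{ij}$. We describe a subspace $\mathcal V$ of the space $\mathbb F^{NF}$ of all libraries, using two kinds of parameters:

- for each $q$-set $S\subset D$, arbitrary scalars $x_{i,S}$ with $i\in S$;
- for each $(q+1)$-set $T\subset D$, scalars $y_{i,T}$ with $i\in T$, whose sum is zero.

The files outside $D$ take arbitrary values. For $i\in D$ we set

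$$
w^j_{i,S}=\begin{cases}y_{i,S\cup\{d_j\}}&\text{if }d_j\notin S,\\ x_{i,S}&\text{if }d_j=i,\\ 0&\text{otherwise,}\end{cases}
$$

and we set all other coordinates of $W_i$ to zero.

On $\mathcal V$ we have $z^j_S=-y_{d_j,S\cup\{d_j\}}$ if $d_j\notin S$, and $z^j_S=x_{d_j,S}$ if $d_j\in S$. So $Z_j$ determines every parameter whose first index is $d_j$. Each coordinate of $W_{d_j}$ is either zero or such a parameter. Hence, on $\mathcal V$, the cache $Z_j$ determines $W_{d_j}$.

Every file in $D$ is requested, so a library in $\mathcal V$ determines all the parameters. Thus

$$
\dim\mathcal V=(N-e)F+q\binom eq+q\binom e{q+1}=(N-e)F+q\binom{e+1}{q+1}.
$$

The server broadcasts the library modulo $\mathcal V$, which has the stated length. Two libraries with the same broadcast and the same $Z_j$ differ by an element of $\mathcal V$ on which $Z_j$ vanishes. They therefore have the same $W_{d_j}$. ∎

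### 4.2. The Caches

Fix $q\in[n]$ and let $b=\binom{n-1}{q-1}$. Assume for now that $|\mathbb F|\ge N$. Using Vandermonde vectors, choose $h_1,\dots,h_N$ in $E=\mathbb F^{n-1}$ such that any $n-1$ of them form a basis. Let $L=\bigwedge^{q-1}E$, which has dimension $b$.

For a $q$-set $S=\{i_1<\dots<i_q\}\subset[N]$, define

$$
a_{i_p,S}=(-1)^{p-1}\,h_{i_1}\wedge\dots\wedge\widehat{h_{i_p}}\wedge\dots\wedge h_{i_q}\in L,
$$

where the hat marks an omitted factor. Put $a_{i,S}=0$ for $i\notin S$, and let $a_S=(a_{1,S},\dots,a_{N,S})\in L^N$.

**Lemma 4.2.**

1. *If $D\subset[N]$ has at most $n$ elements and $i\in D$, then the vectors $a_{i,S}$ with $i\in S\subset D$ are linearly independent.*
2. *The $\binom Nq$ vectors $a_S$ span a space of dimension at most $\binom nq+(N-n)b$.*

*Proof.* (1) The $h_l$ with $l\in D\setminus\{i\}$ are linearly independent. Up to sign, the $a_{i,S}$ are their distinct $(q-1)$-fold exterior products.

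(2) Define $\Phi\colon L^N\to E\otimes L$ by $\Phi(a_1,\dots,a_N)=\sum_ih_i\otimes a_i$. The $h_i$ span $E$, so $\Phi$ is onto and $\dim\ker\Phi=(N-n+1)b$.

The expression

$$
\sum_{p=1}^q(-1)^{p-1}\,v_p\otimes(v_1\wedge\dots\wedge\widehat{v_p}\wedge\dots\wedge v_q)
$$

is multilinear and alternating in $v_1,\dots,v_q\in E$. It therefore defines a linear map $\Delta\colon\bigwedge^qE\to E\otimes L$, and $\Phi(a_S)=\Delta(h_{i_1}\wedge\dots\wedge h_{i_q})$.

So every $a_S$ lies in $\Phi^{-1}(\operatorname{im}\Delta)$. This space has dimension at most

$$(N-n+1)b+\binom{n-1}q=(N-n)b+\binom nq. \qquad ∎$$

### 4.3. Proof of Theorem 2.2(1)

For $q=0$, leave the caches empty and send the requested files.

For $q\in[n]$, let $F=Kb$, and regard each subfile $W_{ij}\in\mathbb F^b$ as a linear form on $L$. User $j$ stores the values $\sum_iW_{ij}(a_i)$, where $(a_1,\dots,a_N)$ runs through a basis of the span of the $a_S$. By Lemma 4.2(2), the memory used is at most

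$$
\frac{\binom nq+(N-n)b}{Kb}=\frac n{Kq}+\frac{N-n}K=M_q .
$$

A demand involves $e\le n$ files. By Lemma 4.2(1), the forms $w^j_{i,S}=W_{ij}(a_{i,S})$ satisfy the hypotheses of Lemma 4.1. So a broadcast of length $eF-q\binom{e+1}{q+1}$ suffices.

Passing from $e-1$ to $e$ changes this length by $F-q\binom eq\ge Kb-nb\ge0$. The length is therefore largest for $e=n$, where it equals $R_qF$.

If $|\mathbb F|<N$, we run the scheme over a finite extension of $\mathbb F$. The result is $\mathbb F$-linear and has the same $M$ and $R$. ∎

**Example 4.3.** Let $N=4$, $K=3$, $q=2$ and $\mathbb F=\mathbb F_3$. Take the $h_i$ to be $(1,0),(0,1),(1,1),(1,-1)$. Each file has $6$ symbols. User $j$ stores the six differences $W_{ij}(h_l)-W_{lj}(h_i)$ with $i<l$. These satisfy a linear relation, so $5$ symbols suffice. Every broadcast has at most $10$ symbols, which gives $(M,R)=(5/6,5/3)$.

## 5. The Lower Bound for Linear Caches

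We now prove Theorem 2.2(2). We derive an inequality for a single demand, average it, and then compare the result with $\rho$. Throughout this section, $B=(n-R)F$.

### 5.1. A Single Demand

Choose an ordered list of $n$ distinct users and an ordered list of $n$ distinct files. Relabel so that both lists are $1,\dots,n$. Let $X$ be the broadcast for a demand with $d_j=j$ for all $j\in[n]$.

For $j\in[n]$, let $\mathcal Z_j=\sum_i\operatorname{im}C_{ij}$ be the range of $Z_j$. Set

$$
O_j=\sum_{i>n}\operatorname{im}C_{ij},\qquad o_j=\dim O_j,\qquad\alpha_j=\dim(\mathcal Z_j/O_j).
$$

For $k\in[n]$, let $U_{kj}$ be the image of $\operatorname{im}C_{kj}$ in $\mathcal Z_j/O_j$, and let $V_{kj}\in U_{kj}$ be the image of $C_{kj}W_{kj}$. Thus $Z_j$ modulo $O_j$ equals $V_{1j}+\dots+V_{nj}$. Let $U^t_{kj}$ denote the iterated intersections of the sequence $U_{1j},\dots,U_{nj}$.

Apply Lemma 3.1 to $Y=(Z_1,\dots,Z_n)$ and $G_0=X$, and let $b_t=H(Y\mid G_t)$.

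Given $W_1,\dots,W_n$, the cache $Z_j$ is uniform on a coset of $O_j$. By separation, the caches are conditionally independent. Since $(X,Y)$ determines $W_1,\dots,W_n$,

$$
b_0\ge H(Y,W_1,\dots,W_n)-H(X)\ge B+\sum_jo_j .
$$

Also $H(Z_j)=\alpha_j+o_j$. This gives $B\le\sum_j\alpha_j$, and by Lemma 3.1(3),

$$
b_t\ge(t+1)B-t\sum_j\alpha_j+\sum_jo_j. \tag{5.1}
$$

**Lemma 5.1.** *For $k<j\le n$ and $t\ge0$, the variable $G_t$ determines $V_{kj}$ modulo $U^t_{kj}$.*

*Proof.* For $t=0$ there is nothing to prove. Assume the statement for $t$.

The pair $(G_t,Y_{>k})$ determines $Z_j$ and the files $W_{k+1},\dots,W_n$. It therefore determines $V_{1j}+\dots+V_{kj}$. By the inductive hypothesis for the indices $l<k$, it determines $V_{kj}$ modulo $\sum_{l<k}U^t_{lj}$. By the hypothesis for the index $k$, it also determines $V_{kj}$ modulo $U^t_{kj}$.

Hence $(G_t,Y_{>k})$ determines the class $P$ of $V_{kj}$ modulo the intersection of these two spaces, which is $U^{t+1}_{kj}$. Now $P$ is a function of $W_k$, and so of $(G_t,Z_k)$. Lemma 3.1(2) gives $H(P\mid G_{t+1})=0$. ∎

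The class of $V_{jj}$ modulo $U^t_{jj}$ has entropy at most $\dim U_{jj}-\dim U^t_{jj}$. By Lemma 5.1, this class together with $G_t$ and $Y_{>j}$ determines $V_{1j}+\dots+V_{nj}$ modulo $U^t_{1j}+\dots+U^t_{jj}$. Consequently

$$
H(Z_j\mid G_t,Y_{>j})\le o_j+\dim U_{jj}-\dim U^t_{jj}+\dim(U^t_{1j}+\dots+U^t_{jj}).
$$

The left-hand sides add up to $b_t$. Comparing with (5.1), we obtain

$$
(t+1)B-t\sum_j\alpha_j\le\sum_{j=1}^n\Bigl(\dim U_{jj}-\dim U^t_{jj}+\dim(U^t_{1j}+\dots+U^t_{jj})\Bigr). \tag{5.2}
$$

### 5.2. Averaging

Now choose the two lists independently and uniformly at random. The user in position $j$ is uniform and independent of the list of files. Hence the expectations

$$
\alpha=\mathbb E\,\alpha_j,\qquad u^t_k=\mathbb E\dim U^t_{kj}
$$

do not depend on $j$. By symmetry, $\beta=u^0_k$ does not depend on $k$ either. We have $B\le n\alpha$. From (5.2) and (3.1),

$$
(t+1)B-tn\alpha\le\sum_{k=1}^n(\beta-u^t_k)+\sum_{k=1}^n(n+1-k)(u^t_k-u^{t+1}_k). \tag{5.3}
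$$

By (3.1) with $j=n$, we have $\sum_k(u^s_k-u^{s+1}_k)\le\alpha$ for every $s$. So the first sum in (5.3) is at most $t\alpha$. Adding (5.3) over $t=0,\dots,q-1$, the second sum telescopes. For every $q\ge1$ we get

$$
\binom{q+1}2B\le\binom q2(n+1)\alpha+\binom{n+1}2\beta. \tag{5.4}
$$

Next we relate $\alpha$ and $\beta$ to the memory. Let $g(s)$ be the average of $\dim\sum_{i\in I}\operatorname{im}C_{ij}$ over all users $j$ and all $s$-sets $I\subset[N]$. Dimension is submodular, so $g$ is concave, and $g(0)=0$. With $m=N-n$,

$$\alpha=g(N)-g(m),\qquad\beta=g(m+1)-g(m).$$

Concavity gives $g(m)\ge m\beta$ and $\beta\le g(1)$. Also $g(N)\le MF$, and $g(1)$ is at most the average length of a subfile, which is $F/K$. Hence

$$
\alpha+(N-n)\beta\le MF,\qquad\beta\le F/K. \tag{5.5}
$$

### 5.3. Proof of Theorem 2.2(2)

If $\beta=0$, then (5.4) with $q=1$ gives $R\ge n\ge\rho(M)$. So assume that $\beta>0$.

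For $q\in[n]$ let $(x_q,y_q)=\bigl(n/q,\ n(n+1)/(q+1)\bigr)$. Our inequalities say that the point $(\alpha/\beta,B/\beta)$ lies on or below each of the following lines:

- the line through $(0,0)$ and $(x_n,y_n)$, since $B\le n\alpha$;
- the line through $(x_q,y_q)$ and $(x_{q-1},y_{q-1})$, for $2\le q\le n$, by (5.4);
- the horizontal line through $(x_1,y_1)$, by (5.4) with $q=1$.

The points $0<x_n<\dots<x_1$ cut $[0,\infty)$ into intervals. Using the line that belongs to the interval containing $\alpha/\beta$, we obtain $\mu_1,\dots,\mu_n\ge0$ with

$$
\sum_q\mu_q\le1,\qquad\sum_q\mu_qx_q\le\alpha/\beta,\qquad\sum_q\mu_qy_q\ge B/\beta .
$$

Put $\lambda_q=\mu_qK\beta/F$ for $q\ge1$. By (5.5) these add up to at most $1$, and we let $\lambda_0$ be the remainder. Since $KM_q=N-n+x_q$ and $K(n-R_q)=y_q$ for $q\ge1$,

$$
\sum_q\lambda_qM_q\le\frac{(N-n)\beta+\alpha}F\le M,\qquad\sum_q\lambda_q(n-R_q)\ge\frac BF=n-R .
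$$

Therefore $R\ge\sum_q\lambda_qR_q\ge\rho(M)$. ∎

## 6. Discoordination, and the Case $N=K=3$

The cases $t=0$ and $t=1$ of the inequalities in Section 5 carry further information, which we use here.

### 6.1. Proof of Corollary 2.3

Here $n=K$. Let $m=N-K$, and for $q\in[K]$ set

$$
\sigma_q=\frac{K-R_q}{M_q}=(K+1)\,\frac q{q+1}\,\frac K{K+qm}.
$$

Note that $\sigma_1=\gamma_1$.

(1) Clearing denominators, $\sigma_q>\sigma_1$ is equivalent to $(q-1)(K-qm)>0$. This holds for some $q\in[K]$ exactly when $2m<K$. The claim now follows from Theorem 2.2.

(2) For $t=0$, the average of (5.2) reads

$$B\le\mathbb E\sum_{p=1}^K\dim(U_{1j}+\dots+U_{pj}),$$

where $j$ is any fixed position in the list of users.

Take a basis of $\mathcal Z_j$ that coordinates the spaces $\operatorname{im}C_{ij}$. For a basis vector $x$, let $S=\{i\mid x\in\operatorname{im}C_{ij}\}$ and $s=|S|\ge1$. The vector $x$ survives modulo $O_j$ exactly when all the files in $S$ are requested, which has probability $\binom Ks/\binom Ns$. In that event $x$ contributes $K+1-p_0$ to the sum, where $p_0$ is the first position in the list of files that is occupied by a member of $S$.

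The conditional mean of $p_0$ is $(K+1)/(s+1)$. So the expected contribution of $x$ is $\gamma_s$, or zero if $s>K$. There are at most $MF$ basis vectors, and therefore $B\le\gamma MF$.

Finally, for $s<K$,

$$
\frac{\gamma_{s+1}}{\gamma_s}=\frac{(s+1)^2}{s(s+2)}\cdot\frac{K-s}{N-s}\le\frac43\cdot\frac{K-1}{N-1},
$$

and this is at most $1$ when $3N\ge4K-1$.

(3) For $2\le q\le K$ we have

$$
\binom Nq=\binom Kq+\sum_{i=K}^{N-1}\binom i{q-1}>\binom Kq+m\binom{K-1}{q-1}=\binom Kq\frac{K+qm}K ,
$$

so that $\sigma_q>\gamma_q$. If $N<3K/2$, then also $\sigma_2>\gamma_1$, by the proof of (1). Hence $\max_q\sigma_q>\gamma$. ∎

### 6.2. Proof of Theorem 2.5

**The lower bound.** For three subspaces we have

$$U^1_1=U^2_1=U^2_2=0,\qquad U^1_2=U_1\cap U_2,\qquad U^2_3=U_1\cap U_2\cap U_3.$$

So (5.3) with $t=1$ becomes

$$
2B\le3\alpha+3\beta+u^1_2-u^2_3. \tag{6.1}
$$

The terms can be read off from the table in Subsection 2.2. Individual and Tian pieces contribute nothing to the intersection of two of the $U_k$. A two-way piece contributes one dimension to each pairwise intersection, and none to the triple intersection. A triple piece contributes one dimension to every intersection. Thus

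$$
\alpha=MF,\qquad\beta=(\tfrac13-r_5)F,\qquad u^1_2=(\tfrac12r_3+r_4)F,\qquad u^2_3=r_4F .
$$

Substituting these values and $B=(3-R)F$ into (6.1) gives (2.1).

**Equality.** Since $r_1+\dots+r_5=1/3$, equality in (2.1) means that

$$
R=3r_1+\tfrac92r_2+5r_3+6r_4+9r_5 .
$$

We serve the pieces one at a time. The unused symbols cost at most $9r_5F$. By Lemma 4.1 with $q=1,2,3$ respectively, an individual piece costs at most $3$ symbols, a two-way piece at most $10$, and a triple piece at most $6$. It remains to serve two Tian pieces with $9$ symbols.

If one file is requested, we send it, using $6$ symbols. If two files are requested, Lemma 4.1 with $q=2$ uses $8$ symbols.

Otherwise, write the relevant part of $W_{ij}$ as $(w_{ij},w'_{ij})$. The cache $Z_j$ together with any one of $w_{1j},w_{2j},w_{3j}$ determines the other two, and likewise for the $w'_{ij}$. This property is symmetric in the files, so we may assume that $d_j=j$. With indices modulo $3$, broadcast

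$$
w_{j-1,j},\qquad w'_{j+1,j},\qquad w_{j+1,j}+w'_{j,j+1}\qquad(j=1,2,3).
$$

From the first two symbols with index $j$, user $j$ learns $w_{ij}$ and $w'_{ij}$ for all $i$. The symbols $w_{j,j+1}$ and $w'_{j,j-1}$ are sent in the clear. The sums with indices $j$ and $j-1$ then yield $w'_{j,j+1}$ and $w_{j,j-1}$. So user $j$ recovers its file. ∎

## 7. A Lower Bound Without Assuming Linearity

In this section we prove Theorem 2.4. Without linearity we cannot form the spaces $U^t_{kj}$, and we follow the conditional entropies of the subfiles instead.

**Proposition 7.1.** *Let $N\le K$. Every separated scheme satisfies $N-R\le NM$ and $N-R\le\binom{N+1}2/K$. For every $q\ge2$ it also satisfies*

$$
\binom{q+1}2(N-R)\le\Bigl(\binom q2N+1\Bigr)M+\frac1K\Bigl(\binom N2+(q-1)N\Bigr). \tag{7.1}
$$

*Proof.* Choose the lists of users and files, and define $X,Y,G_t,b_t$ and $B$, as in Section 5; here $n=N$. Since $(X,Y)$ determines all the files, $b_0\ge B$. This gives $B\le NMF$, which is the first claim. By Lemma 3.1(3),

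$$
b_t\ge(t+1)B-tNMF. \tag{7.2}
$$

Write $W_{<j,j}=(W_{1j},\dots,W_{j-1,j})$, and define $W_{\le j,j}$, $W_{\ge j,j}$ and $W_{>j,j}$ similarly. Set

$$
\eta^t_j=H(Z_j\mid G_t,W_{>j,j}),\qquad\theta^t_j=\sum_{k<j}H(W_{kj}\mid G_t).
$$

The pair $(G_t,Y_{>j})$ determines $W_{>j,j}$. So the chain rule gives $b_t\le\sum_j\eta^t_j$.

For $k<j$, the subfile $W_{kj}$ is a function of $(G_t,Z_k)$. By Lemma 3.1(2),

$$
H(W_{kj}\mid G_{t+1})\le H(W_{kj}\mid G_t,Y_{>k})\le H(W_{kj}\mid G_t,Z_j,W_{k+1,j},\dots,W_{Nj}).
$$

Summing over $k<j$,

$$
\theta^{t+1}_j\le H(W_{<j,j}\mid G_t,Z_j,W_{\ge j,j}). \tag{7.3}
$$

Since $Z_j$ is a function of $W_{1j},\dots,W_{Nj}$, it follows that

$$
\eta^t_j+\theta^{t+1}_j\le H(W_{\le j,j}\mid G_t,W_{>j,j})\le\theta^t_j+H(W_{jj}). \tag{7.4}
$$

Now average over the two lists. Each $H(W_{kj})$ has mean $F/K$. Let

$$f(s)=\mathbb E\,H(Z_j\mid W_{s+1,j},\dots,W_{Nj}),$$

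which does not depend on $j$. Then $f(0)=0$, $f(s)\le sF/K$ and $f(N)\le MF$.

Dropping $X$ from the conditioning gives $\mathbb E\,\eta^0_j\le f(j)$. Hence $B\le\sum_jf(j)\le\binom{N+1}2F/K$, which is the second claim.

Dropping $X$ from (7.3) with $t=0$, and using the independence of the subfiles,

$$
\mathbb E\,\theta^1_j\le\mathbb E\,H(W_{<j,j}\mid Z_j,W_{\ge j,j})=(j-1)F/K-f(j-1).
$$

Adding (7.4) over $t=1,\dots,q-1$, we conclude that

$$
\mathbb E\sum_{t=0}^{q-1}\eta^t_j\le f(j)-f(j-1)+(j-1)F/K+(q-1)F/K .
$$

Sum this over $j$, and compare with the sum of (7.2) over $t=0,\dots,q-1$. The result is (7.1). ∎

*Proof of Theorem 2.4.* For $M\le M_N=1/K$, the first inequality of Proposition 7.1 gives $R\ge\rho(M)$. For $M\ge M_1=N/K$, the second one does.

Otherwise $M_q\le M\le M_{q-1}$ for some $2\le q\le N$. The chord from $(M_q,R_q)$ to $(M_{q-1},R_{q-1})$ lies on or above $\rho$, which means that

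$$
\binom{q+1}2\bigl(N-\rho(M)\bigr)\ge\binom q2(N+1)M+\frac1K\binom{N+1}2 .
$$

Subtracting this from (7.1), and using $M\ge N/(Kq)$,

$$
\binom{q+1}2\bigl(\rho(M)-R\bigr)\le(q-2)\Bigl(\frac NK-\frac{q+1}2M\Bigr)\le\frac NK\cdot\frac{(q-1)(q-2)}{2q}.
$$

For $q=2$ the right-hand side vanishes. Hence $R\ge\rho(M)$ for all $M\ge N/(2K)$. In general,

$$
\rho(M)-R\le\frac NK\cdot\frac{(q-1)(q-2)}{q^2(q+1)}\le\frac{2N}{25K}.
$$

The last step holds because

$$2q^2(q+1)-25(q-1)(q-2)=(q-5)(2q^2-13q+10)$$

is non-negative for every integer $q\ge2$. ∎

## 8. Concluding Remarks

Three questions remain open.

First, we do not know whether the error term in Theorem 2.4 can be removed. In view of [Tu], the only range in doubt for $4\le N\le K$ is $N/(N-1)<KM<N/2$. The linear proof compares the numbers $u^t_k$ across different demands. We have a nonlinear substitute for this comparison only when $t=1$.

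Second, for $N>K$ our lower bound needs linear caches. It would be interesting to know whether nonlinear separated caches can improve on uncoded placement for some $N\ge3K/2$.

Third, the scheme of [CX] shows that separation is a real restriction, so Theorem 2.2 does not give the unrestricted trade-off. We ask whether $3K/2$ is nevertheless the threshold for all linear schemes. That is, does $R\ge K-K(K+1)M/(2N)$ hold for every linear scheme once $N\ge3K/2$?
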